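\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{Anytime Adaptive Regularized Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of an adaptive monotone and adaptive submodular revenue $g$ minus a modular cost $c$ when the cardinality budget is unknown. A single policy $\pi$ must satisfy $g_{avg}(\pi_k)-c_{avg}(\pi_k)\ge \alpha\, g_{avg}(\pi^o)-\beta\, c_{avg}(\pi^o)$ for every $k$, where $\pi_k$ consists of the first $k$ steps of $\pi$ and $\pi^o$ is any policy that selects at most $k$ items. When $k$ is known, the distorted greedy policy of Tang and Yuan attains $(\alpha,\beta)=(1-1/\eu,1)$. We show that this knowledge is essential, and determine what remains without it. For $n$ items and any fixed $0<\beta<\eu-1$, the best coefficient attainable with polynomially many queries is
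\[
\alpha=\frac{\beta}{1+\beta}+\Theta\Big(\frac{\log\log n}{\log n}\Big).
\]
For $\beta\ge\eu-1$ it tends to $1-1/\eu$. Both the improvement over $\beta/(1+\beta)$ and the matching impossibility result appear to be new even for deterministic states. If queries are unlimited and each budget need only hold in expectation, the limiting coefficient for $\beta\le1$ is exactly $\beta(1-\eu^{-1/\beta})$.
\end{abstract}

\section{Introduction}
In adaptive submodular maximization \cite{GK}, items are selected one at a time, and each selection reveals the state of the selected item. The adaptive greedy policy has a useful property: it never looks at the budget. Whenever it is interrupted, it has collected a $1-1/\eu$ fraction of the best expected revenue for the number of steps taken. This matters when a campaign or a series of experiments may be ended by someone else.

Tang and Yuan \cite{TY} added costs to this model. Building on Harshaw et al.\ \cite{HFWK}, they gave a policy $\pi^d$ with
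\[
g_{avg}(\pi^d)-c_{avg}(\pi^d)\ge(1-1/\eu)\,g_{avg}(\pi^o)-c_{avg}(\pi^o),
\]
where $\pi^o$ is optimal for the budget $k$. In step $t$, this policy multiplies marginal revenues by the distortion $(1-1/k)^{k-t}$ before subtracting costs. So even its first selection depends on $k$, and selections cannot be undone. We ask whether this dependence is necessary. \emph{What guarantee can one policy give for all budgets at once?}

We call a policy $(\alpha,\beta)$-anytime if each of its truncations earns at least $\alpha$ times the revenue, minus $\beta$ times the cost, of every policy with the same budget. For $\beta=1$ and deterministic states, earlier work places the best efficiently attainable $\alpha$ between $1/2$ \cite{NET} and $1-1/\eu$ \cite{NW}. We have three main results.

First, after checking that a fixed distortion gives $\alpha=\min\{\beta/(1+\beta),1-1/\eu\}$, we improve on it for every $\beta<\eu-1$. If the budget is known up to a factor $\rho$, a randomized polynomial-time policy gains $\Omega(\log\log\rho/\log\rho)$ (Theorem~\ref{thm:hedge}). Taking $\rho=n$ covers all budgets.

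Second, the order of this gain is optimal, even for deterministic states (Theorem~\ref{thm:hard}). Thus at $\beta=1$ the coefficient falls from $1-1/\eu$ to $1/2+o(1)$. To retain $1-1/\eu$, one must multiply the benchmark's cost by $\eu-1$.

Third, we separate the effect of the unknown budget from that of limited computation. With unlimited queries and budgets that hold in expectation, the limiting coefficient for $\beta\le1$ is $\beta(1-\eu^{-1/\beta})$ (Theorem~\ref{thm:shift}). Our impossibility results also hold in this relaxed model. For $\beta=1$ the limiting coefficients are as follows.
\begin{center}
\begin{tabular}{l|cc}
 & unlimited queries & polynomially many queries\\\hline
known budget & $1$ & $1-1/\eu$ \cite{TY,NW}\\
unknown budget (this paper) & $1-1/\eu$ & $1/2$
\end{tabular}
\end{center}
Only the policy behind the lower left entry uses the relaxation.

\section{Related Work}
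Guarantees with separate coefficients for a submodular term and a modular term go back to Sviridenko, Vondr\'ak and Ward \cite{SVW}. The time-varying distortion is due to Feldman \cite{F}. It was made discrete in \cite{HFWK} and adaptive in \cite{TY}. Bodek and Feldman \cite{BF} and Qi \cite{Q} study the trade-off between the two coefficients for a single solution.

The closest algorithm is the cost-scaled greedy of Nikolakaki, Ene and Terzi \cite{NET}. It runs greedy on $g-2c$, so its order does not depend on the budget, and it attains $(1/2,1)$ in the non-adaptive setting. Other scaling constants give the curve $(\beta/(1+\beta),\beta)$, which is known from the model where items arrive online; see \cite[Section 4.1]{Deng}. Theorem~\ref{thm:fixed} is a routine adaptive version of these results. Bienkowski et al.\ \cite{B+} study orderings that are good for all budgets when there are no costs, and beat $1-1/\eu$ using unlimited computation.

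The closest impossibility result is that of Kapralov, Post and Vondr\'ak \cite{KPV}. For online submodular welfare, they combine an informational and a computational barrier of $1-1/\eu$ into a barrier of $1/2$. We find the same effect in a problem where all items are available from the start. Our instances combine a hidden optimum \cite{NW,MSV} with a sequence of improving prices, as in one-way trading \cite{EFKT}. Section~\ref{sec:hedge} uses multiplicative weights \cite{FS}. Section~\ref{sec:shift} borrows a rule for choosing sizes from \cite{B+} and exponential averaging from online assignment with free disposal \cite{FKMMP}.

\section{Preliminaries}
\subsection{Items and States}
We follow the notation of \cite{GK,TY}. There is a set $E$ of $n$ items, each with finitely many possible states. A realization $\phi$ assigns a state to every item, and the true realization $\Phi$ is drawn from a known prior $p$. States may be correlated. A partial realization $\psi$ records the states of a subset $\mathrm{dom}(\psi)$, and we consider only those of positive probability. We write $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$, and $\phi\sim\psi$ if $\phi$ extends $\psi$.

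\subsection{Revenue and Cost}
A set $Y$ has revenue $g(Y,\phi)$ and cost $c(Y)=\sum_{e\in Y}c_e$, where $c_e\ge0$. A value oracle returns
\[
g(e\mid\psi)=\E\big[g(\mathrm{dom}(\psi)\cup\{e\},\Phi)-g(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi\big].
\]
Throughout, $g$ is adaptive monotone and adaptive submodular: $g(e\mid\psi)\ge g(e\mid\psi')\ge0$ whenever $\psi\subseteq\psi'$. We assume $\E[g(\emptyset,\Phi)]=0$, since adding a non-negative constant to $g$ preserves every guarantee with $\alpha\le1$. A dummy item with no revenue, no cost and a constant state may be selected any number of times.

\subsection{Problem Formulation}
A policy chooses each item as a function of its observations and its random bits. Let $g_{avg}(\pi)$ and $c_{avg}(\pi)$ be its expected revenue and cost, and call their difference its profit. Let $\Omega_k$ be the set of policies that always select at most $k$ items. The truncation $\pi_k$ stops $\pi$ after $k$ steps. The concatenation $\pi@\pi'$ runs $\pi$ and then runs $\pi'$ afresh.

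Given a policy's random bits and its observations $\psi$, the law of $\Phi$ is $p(\cdot\mid\psi)$. Hence $g_{avg}(\pi)$ is the expected sum of the marginal revenues that its items have when they are selected. Since $\pi@\pi'$ and $\pi'@\pi$ select the same set, we obtain the standard inequality \cite{GK}
\begin{equation}\label{eq:concat}
g_{avg}(\pi@\pi')\ge g_{avg}(\pi').
\end{equation}

The possible budgets form a set $\K=\{k_0,\dots,N\}$ with $1\le k_0\le N\le n$. Put $\rho=N/k_0$.

\begin{definition}[Anytime Policy]
Let $0\le\alpha\le1$ and $\beta>0$. A policy $\pi$ is $(\alpha,\beta)$-anytime if, for all $k\in\K$ and all $\pi^o\in\Omega_k$,
\[
g_{avg}(\pi_k)-c_{avg}(\pi_k)\ge\alpha\, g_{avg}(\pi^o)-\beta\, c_{avg}(\pi^o).
\]
\end{definition}

\begin{definition}[Relaxed Anytime Policy]
A relaxed $(\alpha,\beta)$-anytime policy satisfies the same inequalities, except that for each $k$ it may use a randomized stopping rule in place of truncation. The sets $S_k$ selected at these stopping times must be increasing in $k$ and satisfy $\E|S_k|\le k$.
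\end{definition}

Every anytime policy is a relaxed anytime policy. Constants in asymptotic notation may depend on $\beta$.

\section{Fixed Distortion: Adaptive Cost-Scaled Greedy Policy}
We begin with an analysis that applies to any distortion, and then specialize it to a fixed one.

\subsection{Design of $\pi^w$}
A \emph{schedule} is a sequence $w=(w_1,\dots,w_N)$ in $(0,1]$. In step $t$, having observed $\psi_{t-1}$, the policy $\pi^w$ selects an item $e_t$ that maximizes $w_t\,g(e\mid\psi_{t-1})-c_e$ among the unselected items and the dummy. For one run, define
\[
\gamma_t=g(e_t\mid\psi_{t-1}),\qquad h_t=\gamma_t-\frac{c_{e_t}}{w_t},\qquad
\Gamma_t=\sum_{s\le t}\gamma_s,\qquad P_k=\sum_{t\le k}(\gamma_t-c_{e_t}).
\]
The dummy ensures $h_t\ge0$, and $\E[P_k]$ is the profit of $\pi^w_k$.

Given weights $y_{t,k}\ge0$ that vanish for $t>k$, define the \emph{certificate} for budget $k$ by
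\[
B_k=\sum_t y_{t,k}\,(\Gamma_{t-1}+kh_t)\ge0.
\]
Both $P_k$ and $B_k$ can be computed from the run.

\subsection{Performance Analysis}
The first lemma shows that certificates bound the benchmark. The second shows when they are covered by profits.

\begin{lemma}\label{lem:cert}
For every $\pi^o\in\Omega_k$,
\[
\E[B_k]\ge\Big(\sum_t y_{t,k}\Big)g_{avg}(\pi^o)-\Big(\sum_t\frac{y_{t,k}}{w_t}\Big)c_{avg}(\pi^o).
\]
\end{lemma}
\emph{Proof:} Consider $\pi^w_{t-1}@\pi^o$. An item $e$ selected in its second part has marginal revenue at most $g(e\mid\psi_{t-1})\le h_t+c_e/w_t$, by adaptive submodularity and the choice of $e_t$. There are at most $k$ such items, and $h_t\ge0$. With (\ref{eq:concat}), this gives
\[
g_{avg}(\pi^o)\le\E[\Gamma_{t-1}+kh_t]+c_{avg}(\pi^o)/w_t.
\]
Multiply by $y_{t,k}$ and sum over $t$. $\Box$

\begin{lemma}\label{lem:pay}
Let $q$ be a distribution on $\K$, and put
\[
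Q_t=\sum_{k\ge t}q_k,\qquad D_t=\sum_kq_k\sum_{s>t}y_{s,k},\qquad L_t=\sum_kq_k\,k\,y_{t,k}.
\]
Suppose that for every $t$,
\begin{equation}\label{eq:feas}
D_t+L_t\le Q_t\qquad\text{and}\qquad D_t\le(1-w_t)Q_t.
\end{equation}
Then $\sum_kq_kB_k\le\sum_kq_kP_k$ on every run.
\end{lemma}
\emph{Proof:} Changing the order of summation and using $h_t\ge0$,
\begin{align*}
\sum_kq_kB_k&=\sum_t(D_t\gamma_t+L_th_t)\le\sum_t\big(D_t\gamma_t+(Q_t-D_t)h_t\big)\\
&=\sum_t\Big(Q_t\gamma_t-\frac{Q_t-D_t}{w_t}c_{e_t}\Big)\le\sum_tQ_t(\gamma_t-c_{e_t})=\sum_kq_kP_k.
\end{align*}
The two inequalities are the two parts of (\ref{eq:feas}). $\Box$

\medskip
Normalizing the distortion of \cite{HFWK,TY} gives a distribution on $\{1,\dots,k\}$:
\[
\nu_k(t)=\frac{(1-1/k)^{k-t}}{k\,(1-(1-1/k)^k)},
\]
with $0^0=1$. For $t\le k$ it satisfies
\begin{equation}\label{eq:nu}
\nu_k(t)\ge\frac1{\eu k},\qquad
k\nu_k(t)+\sum_{s>t}\nu_k(s)=\frac1{1-(1-1/k)^k}\le\frac{\eu}{\eu-1}.
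\end{equation}

\begin{theorem}\label{thm:fixed}
Let $a=\min\{\beta/(1+\beta),\,1-1/\eu\}$. With the constant schedule $w_t=1-a$, the policy $\pi^w$ is $(a,\beta)$-anytime.
\end{theorem}
\emph{Proof:} Fix $k$, let $q$ be the point mass at $k$, and take $y_{t,k}=a\nu_k(t)$. Then (\ref{eq:feas}) follows from (\ref{eq:nu}) and $D_t\le aQ_t$. Lemmas \ref{lem:cert} and \ref{lem:pay} give $\E[P_k]\ge a\,g_{avg}(\pi^o)-\frac a{1-a}c_{avg}(\pi^o)$, and $\frac a{1-a}\le\beta$. $\Box$

\section{Learned Distortion: Hedged Distorted Greedy Policy}\label{sec:hedge}
Fix $0<\beta<\eu-1$ and let $a_0=\beta/(1+\beta)<1-1/\eu$. We now construct a policy $\pi^h$ that beats $a_0$.

Suppose first that the budget has a known distribution $q$. The quantity $D_t$ is the certificate weight that remains after step $t$. Placing some weight early lowers $D_t$, so (\ref{eq:feas}) permits a larger $w_t$, which improves the cost coefficient in Lemma~\ref{lem:cert}. This helps most budgets. The others have little mass, and we compensate them by running a second policy with small probability. Finally, multiplicative weights on simulated runs remove the need to know $q$.

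\subsection{Design of $\pi^h$}
\paragraph{Parameters.} Let $m$ be the least integer with $m\ge4$ and $m^m>\rho$. Thus $m=\Theta(\log\rho/\log\log\rho)$ as $\rho\to\infty$. Fix $\theta\in(0,1/2]$ with $a_0(\frac{\eu}{\eu-1}+5\theta)<1$, and set
\[
\bar w=1-\frac{a_0}2,\qquad\Lambda=\frac{46}{a_0},\qquad\xi=\frac{a_0}{2\Lambda},\qquad\eta=\frac{\theta\xi}m,
\]
\[
\epsilon=\frac{\epsilon_0}m,\qquad\alpha=a_0+\epsilon,\qquad a=\frac{\alpha}{1-2\epsilon}.
\]
Here $\epsilon_0>0$ depends only on $\beta$, and is small enough that
\begin{equation}\label{eq:par}
a\Big(\frac{\eu}{\eu-1}+5\theta\Big)\le1,\qquad
\frac\beta\alpha-\frac1{\bar w}\ge\frac{a_0}2,\qquad 253\,\epsilon\le a_0^2\eta.
\end{equation}
Such a choice exists. The first two inequalities are strict at $\epsilon=0$, where $\beta/\alpha=1/(1-a_0)$, and $m$ cancels from the third. We have not optimized the constants.

\paragraph{A schedule for each distribution.} Let $q$ have full support on $\K$, and let $K\sim q$. For $j=1,\dots,m$, define the window $W_j$ and the mass beyond it by
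\[
W_j=\K\cap[k_0m^{j-1},k_0m^j),\qquad u_j=\Pr[K\ge k_0m^j].
\]
Let $b_j=\lceil k_0m^{j-1}/2\rceil$, and let $I_j$ be the set of integers in $(b_j/2,b_j]$. The sets $I_j$ are disjoint because $m\ge4$. For $k\in W_j$,
\begin{equation}\label{eq:I}
b_j\le\lceil k/2\rceil,\qquad k/|I_j|\le4m.
\end{equation}
Mark the top $u_j/m$ of the mass of $W_j$, or all of its mass if there is less. Formally, define $f_k\in[0,1]$ by
\begin{equation}\label{eq:f}
\sum_{l\in W_j,\ l\ge k}f_lq_l=\min\{Q_k-u_j,\ u_j/m\}\qquad(k\in W_j).
\end{equation}
Given $K=k\in W_j$, draw a time $\tau\le k$ as follows. With probability $\theta f_k$, make an \emph{early draw}, uniform on $I_j$. Otherwise make a \emph{regular draw} from $\nu_k$. Define weights and a schedule $w(q)$ by
\[
y_{t,k}=a\Pr[\tau=t\mid K=k],\qquad
w_t=\begin{cases}1-a+a\eta&\text{if }\Pr[\tau\le t\le K]\ge\eta Q_t,\\1-a&\text{otherwise.}\end{cases}
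\]
Note that $w_t\le\bar w$, since $a\ge a_0$ and $\eta\le1/2$.

\paragraph{A second certificate.} Call $k\in W_j$ \emph{heavy} if $Q_k-u_j\ge\xi Q_k/m$, and \emph{light} otherwise. Put $y'_{t,k}=\Lambda/k$ if $k$ is light and $t\le k$, and $y'_{t,k}=0$ otherwise. Let $(P_k,B_k)$ come from a run of $\pi^{w(q)}$ with weights $y$. Let $(P'_k,B'_k)$ come from a run of the constant-schedule policy $\pi^{\bar w}$ with weights $y'$. Define
\[
\hat P_k=(1-2\epsilon)P_k+\epsilon P'_k,\qquad\hat B_k=(1-2\epsilon)B_k+\epsilon B'_k.
\]

\paragraph{The policy.} Among the items with $c_e\le\bar w\,g(e\mid\emptyset)$, including the dummy, let $e^*$ maximize $g(e\mid\emptyset)$. Put $M=g(e^*\mid\emptyset)$. If $M=0$, the policy selects nothing. Otherwise it runs Algorithm~\ref{alg:h}, in which only the last line selects real items.

\begin{algorithm}[ht]
\caption{Hedged Distorted Greedy Policy $\pi^h$}\label{alg:h}
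\begin{algorithmic}[1]
\STATE $\delta\leftarrow\epsilon a_0/(8\Lambda N)$; $T\leftarrow\lceil\delta^{-2}\ln(N+1)\rceil$.
\FOR{$i=1,\dots,T$}
\STATE Let $q^i_k$ be proportional to $\exp(\delta\sum_{l<i}x^l_k)$, for $k\in\K$.
\STATE Draw a fresh realization from $p$, and simulate $\pi^{w(q^i)}$ and $\pi^{\bar w}$ on it.
\STATE Compute $\hat P^i_k$ and $\hat B^i_k$ for $q=q^i$; set $x^i_k\leftarrow(\hat B^i_k-\hat P^i_k)/(2\Lambda NM)$.
\ENDFOR
\STATE Draw $i$ uniformly from $\{1,\dots,T\}$.
\STATE Run $\pi^{w(q^i)}$, run $\pi^{\bar w}$, or select only $e^*$, with probabilities $1-2\epsilon$, $\epsilon$ and $\epsilon$.
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
The following three lemmas concern a fixed distribution $q$.

\begin{lemma}\label{lem:h1}
On every pair of runs, $\sum_kq_k\hat B_k\le\sum_kq_k\hat P_k$.
\end{lemma}
\emph{Proof:} By Lemma~\ref{lem:pay}, it suffices to check (\ref{eq:feas}) for $(w(q),y)$ and for $(\bar w,y')$.

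Consider the first pair. By (\ref{eq:nu}), regular draws contribute at most $a\frac{\eu}{\eu-1}Q_t$ to $D_t+L_t$. By (\ref{eq:f}), early draws from $W_j$ have probability at most $\theta u_j/m$. They contribute only if $t\le b_j$, and then $u_j\le Q_t$. Summing over the $m$ windows, they add at most $a\theta Q_t$ to $D_t$. At most one $I_j$ contains $t$, so by (\ref{eq:I}) they add at most $4a\theta Q_t$ to $L_t$. Thus $D_t+L_t\le Q_t$ by (\ref{eq:par}). Also, since $\tau\le K$,
\[
D_t=a\Pr[\tau>t]=a\big(Q_t-\Pr[\tau\le t\le K]\big)\le(1-w_t)Q_t.
\]

Consider the second pair. If $k$ is the smallest light budget in $W_j\cap[t,N]$, then all light budgets in that set have total mass at most $Q_k-u_j\le\xi Q_t/m$. Hence $\Pr[K\ge t,\ K\text{ light}]\le\xi Q_t$. So the quantities $D_t$ and $L_t$ for $y'$ are both at most $\Lambda\xi Q_t=(1-\bar w)Q_t\le Q_t/2$. $\Box$

\begin{lemma}\label{lem:h2}
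Every $k\in\K$ satisfies $\sum_ty_{t,k}=a$ and $\sum_ty_{t,k}/w_t\le\frac a{1-a}$. If $k$ is heavy, then
\[
\sum_t\frac{y_{t,k}}{w_t}\le\frac a{1-a}-\frac{a^2\eta}{4\eu}.
\]
\end{lemma}
\emph{Proof:} The first two claims are immediate. Let $k\in W_j$ be heavy and let $\lceil k/2\rceil\le t\le k$. We bound $\Pr[\tau\le t\le K]$ using two disjoint events.

The event $t\le K<k_0m^j$ has probability $Q_t-u_j$. Given any such $K$, the draw is regular and at most $t$ with probability at least $\frac12\cdot\frac t{\eu K}\ge\frac1{4\eu m}$, by (\ref{eq:nu}).

Next, consider the event that $K\in W_j$, $K\ge k$ and the draw is early. It implies $\tau\le t\le K$, by (\ref{eq:I}). Its probability is at least $\theta\xi u_j/m=\eta u_j$, by (\ref{eq:f}), heaviness and $Q_k\ge u_j$. Since $\theta\xi\le1/(4\eu)$,
\[
\Pr[\tau\le t\le K]\ge\frac{Q_t-u_j}{4\eu m}+\eta u_j\ge\eta Q_t.
\]
Hence $w_t=1-a+a\eta$, and $1/w_t\le\frac1{1-a}-a\eta$. There are at least $k/2$ such times $t$, and each has $y_{t,k}\ge a/(2\eu k)$. The last claim follows. $\Box$

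\begin{lemma}\label{lem:h3}
For all $k\in\K$ and $\pi^o\in\Omega_k$, we have $\E[\hat B_k]\ge\alpha\,g_{avg}(\pi^o)-\beta\,c_{avg}(\pi^o)$.
\end{lemma}
\emph{Proof:} By (\ref{eq:par}), $a\le1-1/\eu$. The derivative of $x/(1-x)$ is at most $\eu^2$ on $[a_0,a]$, and $a-a_0=\epsilon+2\epsilon a\le3\epsilon$. Therefore
\[
\frac a{1-a}\le\beta+23\epsilon.
\]
Apply Lemma~\ref{lem:cert} to both certificates, and write the result as $\E[\hat B_k]\ge R\,g_{avg}(\pi^o)-X\,c_{avg}(\pi^o)$. If $k$ is heavy, then $R=\alpha$, and Lemma~\ref{lem:h2} and (\ref{eq:par}) give
\[
X\le\beta+23\epsilon-\frac{\alpha a\eta}{4\eu}\le\beta+23\epsilon-\frac{a_0^2\eta}{11}\le\beta.
\]
If $k$ is light, then $R=\alpha+\epsilon\Lambda$ and
\[
X\le\beta+23\epsilon+\frac{\epsilon\Lambda}{\bar w}
\le\beta+23\epsilon+\epsilon\Lambda\Big(\frac\beta\alpha-\frac{a_0}2\Big)=\frac\beta\alpha R.
\]
In both cases $R\ge\alpha$ and $\E[\hat B_k]\ge\frac R\alpha\big(\alpha\,g_{avg}(\pi^o)-\beta\,c_{avg}(\pi^o)\big)$. This proves the lemma when its right side is positive. Otherwise it follows from $\hat B_k\ge0$. $\Box$

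\medskip
We can now prove the first main result.

\begin{theorem}\label{thm:hedge}
For $0<\beta<\eu-1$, the policy $\pi^h$ is $\big(\frac\beta{1+\beta}+\frac{\epsilon_0}m,\ \beta\big)$-anytime. It runs in polynomial time, using $\tilde O(N^2)$ samples from $p$ and $\tilde O(nN^3)$ value oracle queries.
\end{theorem}
\emph{Proof:} Any item selected in a simulation satisfies $c_{e_t}\le\bar w\gamma_t\le\bar w\,g(e_t\mid\emptyset)$. Hence $0\le c_{e_t}\le\gamma_t\le M$ and $0\le h_t\le M$. It follows that $\hat P_k,\hat B_k\in[0,2\Lambda NM]$. If $M=0$, Lemma~\ref{lem:h3} shows that profit zero suffices. Otherwise $x^i_k\in[-1,1]$.

By Lemma~\ref{lem:h1}, $\sum_kq^i_kx^i_k\le0$. Since $\eu^z\le1+z+z^2$ for $|z|\le1$, the sum $\sum_k\exp(\delta\sum_{l\le i}x^l_k)$ grows by a factor of at most $\eu^{\delta^2}$ per round. It starts at $|\K|\le N$. So, for every $k$ and every outcome of the simulations,
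\[
\frac1T\sum_ix^i_k\le\delta+\frac{\ln N}{\delta T}\le2\delta,
\qquad\text{that is,}\qquad
\frac1T\sum_i(\hat B^i_k-\hat P^i_k)\le\frac{\epsilon a_0M}2.
\]
The realization of round $i$ and the true realization both have law $p$ and are independent of $q^i$. Selecting only $e^*$ earns at least $(1-\bar w)M=a_0M/2$. Thus
\[
g_{avg}(\pi^h_k)-c_{avg}(\pi^h_k)\ge\frac1T\sum_i\E[\hat P^i_k]+\frac{\epsilon a_0M}2\ge\frac1T\sum_i\E[\hat B^i_k].
\]
Lemma~\ref{lem:h3}, applied conditionally on each $q^i$, gives the guarantee. Finally, $T=\tilde O(N^2)$, and each round makes $O(nN)$ queries. $\Box$

\medskip
Randomization is necessary for a gain of this size. Take one item with revenue $1$ and cost $1/(1+\beta)$, and $n-1$ free items with revenue $1/(n-1)$ each. Cap the total revenue at $1$. If $\alpha>a_0+1/(n-1)$, budget $1$ forces a deterministic policy to start with the costly item. Its profit at budget $n-1$ is then $a_0<\alpha$.

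\section{Limited Queries: A Matching Impossibility Result}\label{sec:hard}
In this section there is only one realization. So $g$ is an ordinary monotone submodular function, and samples from $p$ carry no information. In our instances, larger budgets make cheaper items useful. An anytime policy must buy at every price along the way, and each purchase lowers the value of the later ones.

\subsection{Design of the Instances}
Let $m\ge2$ and $k_0\ge1$ be any integers. For $j=1,\dots,m$, put $k_j=k_0m^{2(j-1)}$ and $v_j=(m-j+1)/m$, and put $v_{m+1}=0$. The ground set consists of disjoint classes $E_1,\dots,E_m$. Define
\[
z(S)=\sum_j\frac{|S\cap E_j|}{k_j}.
\]
Given a non-decreasing function $r:(0,1]\to[0,1]$, let $C(u)=\frac1u\int_0^ur$. This function is also non-decreasing, with values in $[0,1]$. Put $C_j=C(v_j)$, so that $C_1\ge\dots\ge C_m$. Each item of $E_j$ costs $C_j/k_j$.

For Theorem~\ref{thm:hard} we take $|E_j|=6m^2k_j$, which gives $n\le8k_0m^{2m}$. The \emph{null} revenue function is
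\[
g_0(S)=\min\{1-1/m,\ 1-\eu^{-z(S)}\}.
\]
For $A\subseteq E_j$ with $|A|=k_j$, the \emph{planted} revenue function is
\[
g_A(S)=\min\{1-1/m,\ 1-\eu^{-z(S\setminus A)}\varphi(z(S\cap A))\}.
\]
Here $\varphi(x)=\eu^{-x}$ on $[0,1/m]$, and $\varphi(x)=\eu^{-1/m}(1+1/m-x)$ on $[1/m,1]$.

\subsection{Performance Analysis}
The first lemma bounds the profits of any nested family. The second shows that $A$ is hard to detect.

\begin{lemma}\label{lem:nest}
Suppose $g(S)\le b(u)+r(u)z(S)$ for all $S$ and $u$, where $b$ is integrable. Let $Y_1\subseteq\dots\subseteq Y_m$ be random sets with $\E|Y_j|\le k_j$. Then
\[
\frac1m\sum_j\big(\E[g(Y_j)-c(Y_j)]+\beta C_j\big)\le\int_0^1\big(b(u)+\beta C(u)\big)\,du+\frac{1+\beta}m.
\]
\end{lemma}
\emph{Proof:} Let $Y_0=\emptyset$ and $\Delta_i=\E[z(Y_i)-z(Y_{i-1})]$. Items from the first $i$ classes cost at least $C_i$ per unit of $z$. Items of $Y_i$ from later classes contribute at most $\E|Y_i|/(m^2k_i)\le1/m^2$ to $\Delta_i$. Hence $\E[c(Y_i\setminus Y_{i-1})]\ge C_i\Delta_i-1/m^2$, and
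\[
\frac1m\sum_j\E[c(Y_j)]\ge\sum_iv_iC_i\Delta_i-\frac1m.
\]
Integrate the hypothesis for $Y_j$ over $u\in(v_{j+1},v_j]$ and sum over $j$. This gives
\[
\frac1m\sum_j\E[g(Y_j)]\le\int_0^1b+\sum_i\Delta_i\int_0^{v_i}r=\int_0^1b+\sum_iv_iC_i\Delta_i.
\]
Subtract the first bound from the second, and use $\frac1m\sum_jC_j\le\int_0^1C+\frac1m$. $\Box$

\begin{lemma}\label{lem:hide}
The functions $g_0$ and $g_A$ are monotone and submodular, and $g_A(A)=1-1/m$. For fixed $S$ and $j$, and a uniformly random $A\subseteq E_j$ of size $k_j$,
\[
\Pr[g_A(S)\ne g_0(S)]\le2^{-k_0/m}.
\]
\end{lemma}
\emph{Proof:} The function $\varphi$ is positive, decreasing, convex and continuously differentiable. So both partial derivatives of $1-\eu^{-x'}\varphi(x)$ are non-negative and non-increasing in both variables. This gives monotonicity and submodularity of $g_A$, as truncation preserves both properties. The same argument applies to $g_0$. Also $\varphi(1)\le1/m$, which gives the value of $g_A(A)$.

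Since $\varphi(x)\le\eu^{-x}$, we have $g_0\le g_A\le1-1/m$. Thus $g_A(S)\ne g_0(S)$ requires both $z(S)<\ln m$ and $|S\cap A|\ge s$, where $s=\lceil k_j/m\rceil$. The first condition implies $|S\cap E_j|\le mk_j$. The second then has probability at most
\[
\binom{mk_j}{s}(6m^2)^{-s}\le(\eu/6)^s\le2^{-k_0/m}.\quad\Box
\]

This yields the second main result.

\begin{theorem}\label{thm:hard}
Let $\K$ contain $k_1,\dots,k_m$. Suppose a randomized algorithm makes at most $J$ value oracle queries, where $2J+1\le2^{k_0/m}m^{-2m}$. If it implements a relaxed $(\alpha,\beta)$-anytime policy on every instance with deterministic states and at most $8k_0m^{2m}$ items, then
\[
\alpha\le\min\Big\{\frac\beta{1+\beta}+\frac{3+\beta}m,\ \ 1-\frac1\eu+\frac2m\Big\}.
\]
\end{theorem}
\emph{Proof:} Let $Y_j$ be the set selected for budget $k_j$ on the null instance. Fix $j$ and the random bits. Each query is determined by two function values. By Lemma~\ref{lem:hide}, with probability at least $1-m^{-2m}$ over $A\subseteq E_j$, the algorithm receives the same answers on $g_A$ as on $g_0$, and $g_A(Y_j)=g_0(Y_j)$. Its two profits then agree. Otherwise the planted profit exceeds the null profit by at most $1+|Y_j|/k_0$.

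Now average over the random bits. Since $\E|Y_j|\le k_m$, the expected excess is at most $m^{-2m}(1+m^{2m-2})\le1/m$. The guarantee against the policy that selects $A$ therefore implies
\begin{equation}\label{eq:need}
\alpha(1-1/m)-\beta C_j\le\E[g_0(Y_j)-c(Y_j)]+1/m.
\end{equation}

Choose $r(u)=u^\beta$ and $b=1-r+r\ln r$. The line $b(u)+r(u)z$ is tangent to the concave function $1-\eu^{-z}$, so Lemma~\ref{lem:nest} applies to $g_0$. Here $C(u)=u^\beta/(1+\beta)$, and
\[
\int_0^1(b+\beta C)=1-\frac1{1+\beta}-\frac\beta{(1+\beta)^2}+\frac\beta{(1+\beta)^2}=\frac\beta{1+\beta}.
\]
Averaging (\ref{eq:need}) over $j$ and using $\alpha\le1$ gives the first bound.

The second bound is the classical one \cite{NW}. Take $r=0$, so that all items are free. Since $\E[z(Y_1)]\le1$, Jensen's inequality gives $\E[g_0(Y_1)]\le1-1/\eu$. Apply (\ref{eq:need}) with $j=1$. $\Box$

\medskip
To compare with Theorem~\ref{thm:hedge}, let $n$ be large and $\K=\{1,\dots,n\}$. In the construction, use $k_0=\lfloor\sqrt n\rfloor$ and the largest $m$ with $8m^{2m}\le\sqrt n$, and pad the instances with worthless free items. Then $m=\Theta(\log n/\log\log n)$, and the theorem covers $J=2^{n^{1/3}}$ queries. For $\beta<\eu-1$, the best coefficient is therefore
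\[
\frac\beta{1+\beta}+\Theta\Big(\frac{\log\log n}{\log n}\Big).
\]
If instead the budget is known up to a fixed large factor $\rho$, take the largest $m$ with $m^{2(m-1)}\le\rho$ and let $k_0\to\infty$. The same formula holds with $\rho$ in place of $n$, and exceeding the upper bound takes exponentially many queries. For $\beta\ge\eu-1$, Theorem~\ref{thm:fixed} is asymptotically optimal.

The bound does not rely on comparing with \emph{every} policy in $\Omega_k$. The set $A$ has the largest possible revenue, and $\alpha g-\beta c=\beta(g-c)-(\beta-\alpha)g$. So for $\alpha\le\beta$, a guarantee against the profit-maximizing policy alone, as stated in \cite{TY}, already implies (\ref{eq:need}).

\section{Unlimited Queries: Random Shift Policy}\label{sec:shift}
We finally remove the restriction on queries. Let $0<\beta\le1$ and $\lambda=\eu^{-1/\beta}$. Our policy $\pi^s$ concatenates optimal policies for a random increasing sequence of budgets.

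\subsection{Design of $\pi^s$}
For $1\le k\le n$, let $\pi^{(k)}$ attain
\[
V_k=\max_{\pi\in\Omega_k}\big((1-\lambda)g_{avg}(\pi)-c_{avg}(\pi)\big).
\]
For $x\in[0,V_n]$, let $\mu(x)=\max_k(V_k-x)/k$, and let $\chi(x)$ be the largest maximizer. The function $\mu$ is decreasing, with $\mu(V_n)=0$. The function $\chi$ is non-decreasing and right-continuous, with finitely many steps.

We assign a budget $k(t)$ to each real parameter $t\ge0$. Write $G(t)=g_{avg}(\pi^{(k(t))})$, with $G(t)=0$ for $t<0$, and define
\[
H(t)=\frac1\beta\int_{t-1}^tG(\sigma)\,\eu^{(t-1-\sigma)/\beta}\,d\sigma,\qquad
x(t)=\max_{0\le\sigma\le t}H(\sigma),\qquad k(t)=\chi(x(t)).
\]
That is, we keep $k(t)$ fixed until the continuous function $H$ reaches the right end of the current step of $\chi$. The construction ends at the first $t^*$ with $H(t^*)=V_n$.

Each phase has length at most one. Indeed, the step on which $\chi=k$ ends at or before $V_k$, and keeping $k$ for a full unit gives $H=(1-\lambda)g_{avg}(\pi^{(k)})\ge V_k$. So $t^*$ is finite.

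The policy draws $\omega$ uniformly from $[0,1)$ and runs
\[
\pi^{(k(\omega))}@\pi^{(k(\omega+1))}@\pi^{(k(\omega+2))}@\cdots.
\]
\emph{Stopping at $t$} means running exactly the blocks with $\omega+i<t$.

It remains to give the stopping rules. Let $\ell(t)=\int_0^tk(\sigma)\,d\sigma$, and call $t$ a \emph{record} if $H(t)=x(t)$. The records form a closed set containing $0$ and $t^*$. For budget $k$, stop at $t^*$ if $\ell(t^*)\le\beta k$. Otherwise let $t^-\le t^+$ be the nearest records on either side of $\ell^{-1}(\beta k)$. They coincide if that point is a record. Stop at $t^+$ if
\[
\omega'\big(\ell(t^+)-\ell(t^-)\big)<\beta k-\ell(t^-),
\]
and at $t^-$ otherwise. Here $\omega'$ is uniform on $[0,1)$, independent of $\omega$, and shared by all budgets. The stopping parameter is then non-decreasing in $k$.

\subsection{Performance Analysis}
\begin{lemma}\label{lem:record}
Stopping at a record $t$ selects at most $\ell(t)$ items in expectation. For every $k$, it earns profit at least
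\[
\beta V_k+\mu(x(t))\,\big(\ell(t)-\beta k\big).
\]
\end{lemma}
\emph{Proof:} The points $\omega+i$ have unit density, which gives the bound on the number of items. The last point below $t$ is uniform on $[t-1,t)$, where a negative value means that no block is run. By (\ref{eq:concat}), the revenue is at least that of the last block. The profit is therefore at least
\[
F(t)=\int_{t-1}^tG(\sigma)\,d\sigma-\int_0^tc_{avg}(\pi^{(k(\sigma))})\,d\sigma.
\]
Except at finitely many points, $\beta H'(\sigma)=\lambda G(\sigma)-G(\sigma-1)+H(\sigma)$. Hence, for $\sigma\le t$,
\[
F'(\sigma)-\beta H'(\sigma)=V_{k(\sigma)}-H(\sigma)\ge V_{k(\sigma)}-x(\sigma)=k(\sigma)\mu(x(\sigma))\ge k(\sigma)\mu(x(t)).
\]
Integrating, and using $H(t)=x(t)$, gives $F(t)\ge\beta x(t)+\mu(x(t))\ell(t)$. Finally, $x\ge V_k-k\mu(x)$ by the definition of $\mu$. $\Box$

\medskip
The third main result follows.

\begin{theorem}\label{thm:shift}
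For $0<\beta\le1$, the policy $\pi^s$ is relaxed $\big(\beta(1-\eu^{-1/\beta}),\beta\big)$-anytime. For every larger constant $\alpha$, some instance with deterministic states has no relaxed $(\alpha,\beta)$-anytime policy.
\end{theorem}
\emph{Proof:} We must show that the profit for budget $k$ is at least $\beta V_k$. If $\ell(t^*)\le\beta k$, this follows from Lemma~\ref{lem:record} and $\mu(V_n)=0$. Otherwise, the expected value of $\ell$ at the stopping parameter is exactly $\beta k$. Moreover $x(t^-)=x(t^+)$, since no record lies strictly between them. So the second term in Lemma~\ref{lem:record} has mean zero. In both cases the expected number of items is at most $\beta k\le k$.

For the converse, use the classes of Section~\ref{sec:hard} with $|E_j|=k_j$ and $g(S)=\min\{1,z(S)\}$. Let $r(u)$ be the indicator of $u>\lambda$, and let $b=1-r$. Lemma~\ref{lem:nest} applies with $C(u)=\max\{0,1-\lambda/u\}$, and
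\[
\int_0^1(b+\beta C)=\lambda+\beta(1-\lambda+\lambda\ln\lambda)=\beta(1-\lambda).
\]
The set $E_j$ has revenue $1$ and cost $C_j$, so the profit for budget $k_j$ must be at least $\alpha-\beta C_j$. Averaging over $j$ gives $\alpha\le\beta(1-\lambda)+(1+\beta)/m$, and $m$ is arbitrary. $\Box$

\section{Conclusion}
Without costs, an efficient policy loses nothing in the worst case by not knowing its budget. With costs, the coefficient $1-1/\eu$ of distorted greedy falls to $1/2+\Theta(\log\log n/\log n)$. We have determined the limiting trade-off for every cost coefficient, and the order of the second term for every $\beta<\eu-1$. We leave open the constant in that term, and whether the coefficient of Theorem~\ref{thm:shift} is attainable when each budget must hold on every run.

\end{document}
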